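\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vp}{\varphi}
\newcommand{\Lag}{{\mathcal L}}

\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\title{Primal-Dual Adaptive Similar Triangles Method:\\ a Short Convergence Proof without Estimate Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the primal-dual adaptive similar triangles method of Dvurechensky, Gasnikov, Omelchenko and Tiurin. The method minimizes a strongly convex function under linear equality and cone constraints, with entropy-regularized optimal transport as the leading example. Their main theorem gives the rate $O(1/k^2)$ for the duality gap, the objective residual and the infeasibility. We give a short proof of this theorem. A three-line computation bounds the duality gap by a negative multiple of the squared norm of a dual iterate, and one chain of four inequalities then yields all the estimates together. The proof needs no estimate sequence, no variable comparison point and no auxiliary optimization problem, and its constants are at least as good as the original ones. We also make explicit two conditions which the original proof uses tacitly, and show that neither can be dropped.
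\end{abstract}

\section*{Introduction}
This paper is concerned with the problem
\begin{equation}
(P_1) \qquad \min_{x\in Q \subseteq E} \left\{ f(x) : A_1x =b_1, \; A_2x - b_2 \in -K \right\}.
\notag
\end{equation}
Here $Q$ is a nonempty closed convex subset of a finite-dimensional normed space $E$, and $f$ is strongly convex on $Q$. The linear operators $A_1$, $A_2$ map $E$ to Euclidean spaces $H_1 \ni b_1$ and $H_2 \ni b_2$, and $K$ is a cone in $H_2$. The norm on $E$ is arbitrary, so $f$ may be an entropy on a simplex. In this way $(P_1)$ covers regularized optimal transport and the entropy model for traffic demand matrices.

With these applications in mind, Dvurechensky, Gasnikov, Omelchenko and Tiurin \cite{DGOT} introduced the Primal-Dual Adaptive Similar Triangles Method (PDASTM). It applies an accelerated gradient method with line search to the dual problem and averages the minimizers of the Lagrangian found on the way. Their main result, \cite[Theorem 2]{DGOT}, bounds the number of iterations until the method stops, and the number of iterations until the average solves $(P_1)$ to a given accuracy. Our goal is to prove this result with as little work as possible.

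\subsection*{Related Work}
The earlier proofs of such bounds that we know begin with an inequality valid for \emph{every} dual point $\lambda$, usually an estimate sequence or the distance inequality of Tseng \cite{Tseng}. They continue in one of two ways.

\textbf{Optimizing over the comparison point.}
In \cite{DGOT}, the inequality is a separate theorem, derived from the three-point identity through two lemmas. Following \cite{CDG}, it is then rewritten in primal terms, minimized over a product of two balls intersected with the dual cone, and combined with a lower bound given by an optimal multiplier. The equality-constrained version of the method is studied in \cite{DGK}. For accelerated dual methods with a fixed stepsize, primal rates were obtained earlier by Patrinos and Bemporad \cite{PB} and by Necoara and Nedelcu \cite{NN}. The latter choose $\lambda$ proportional to the constraint violation and solve a quadratic inequality for its norm. They also note that, when the method starts from zero, the primal values never exceed the optimum.

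\textbf{Using two comparison points.}
The work closest to ours is that of Necoara and Patrascu \cite{NP}, on dual gradient and fast gradient methods without line search; see also \cite[Section 2.2]{NN}. Following Nedi\'c and Ozdaglar \cite{NO}, they sum the projection steps to bound the infeasibility by the norm of a dual iterate. The general inequality is then used twice: at an optimal multiplier to bound this norm, and at zero to bound the objective. The same two points appear in a recent analysis of accelerated augmented Lagrangian methods \cite{He}.

\textbf{Gap inequalities.}
When only equality constraints are present, our inequality \eqref{eq:gap} is an excessive gap condition in the sense of \cite{NesEG,TDC}, and a Euclidean instance of the perturbed Fenchel duality of Gutman and Pe\~na \cite{GP}. Related certificates for accelerated methods are studied in \cite{BL,GW}.

\subsection*{Our approach and contributions}
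We show that the inequality for general $\lambda$ can be dispensed with. Its case $\lambda=0$ is enough, provided that the squared norm of the dual iterate is kept instead of being discarded. This case is also easier than the general one, because on a cone the three-point inequality can be replaced by a complementarity equation.

The individual ingredients are known. We take the treatment of the convex combination from \cite{Tseng}, the summation of projection steps from \cite{NO,NP}, the idea of ending with a quadratic inequality from \cite{NN}, and the square-root estimate for the weights from \cite{NesComp}. What we add is a shorter route through them.
\begin{enumerate}
\item We prove \cite[Theorem 2]{DGOT}, with line search and cone constraints, from a recursion which involves only the iterates. Compared with the first route above, there is no general inequality and no optimization over $\lambda$. Compared with the second, there is no general inequality and no separate argument that the dual iterates are bounded.
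\item We obtain the bound on the dual iterate, the two-sided bound on the gap and the two-sided bound on the objective residual from the single line \eqref{eq:chain}.
\item We allow any initial guess $L_0$ for the Lipschitz constant $L$. The proof in \cite{DGOT} tacitly uses $L_0 \le 2L$ (a condition of this kind is stated in \cite{DGK}) and strong duality. Under these conditions we recover its iteration bounds exactly. We show that the statement is false if either is omitted.
\end{enumerate}

Section \ref{S:prel} contains the notation and the assumptions. Section \ref{S:alg} recalls the method and estimates its weights. Section \ref{S:main} contains the proof of the theorem and the two counterexamples.

\section{Preliminaries}
\label{S:prel}

\subsection{Notation}
We identify $H_1$ and $H_2$ with their duals, and write $\|\cdot\|$ for the Euclidean norm on these spaces and on $H = H_1 \times H_2$. Let $K^* = \{\mu \in H_2: \la \mu, v \ra \ge 0 \ \forall v \in K\}$ and
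$$
g(x) = (A_1x-b_1,\, A_2x-b_2), \qquad \Lambda = H_1 \times K^*.
$$
The set $\Lambda$ is a closed convex cone. For $u,v \in H$, we write $u \preceq v$ if $\la \lambda, u \ra \le \la \lambda, v \ra$ for all $\lambda \in \Lambda$. Such inequalities can be added. If a differentiable function $h$ attains its minimum over $\Lambda$ at $\mu$, then
\begin{equation}
0 \preceq \nabla h(\mu), \qquad \la \mu, \nabla h(\mu) \ra = 0,
\label{eq:opt}
\end{equation}
since all the vectors of $\Lambda$, as well as $-\mu$, are feasible directions at $\mu$.

As in \cite{DGOT}, we put $\rho(v,-K) = \max\{\la \mu, v \ra : \mu \in K^*,\ \|\mu\| \le 1\}$ and measure accuracy as follows.
\begin{Def}
A point $\hat{x} \in Q$ is an $(\e_f,\e_{eq},\e_{in})$-solution of $(P_1)$ if
$$
|f(\hat{x}) - Opt[P_1]| \le \e_f, \qquad \|A_1\hat{x}-b_1\| \le \e_{eq}, \qquad \rho(A_2\hat{x}-b_2,-K) \le \e_{in},
$$
where $Opt[\,\cdot\,]$ stands for the optimal value of a problem.
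\end{Def}

\subsection{Dual Problem}
Define
$$
\Lag(x,\lambda) = f(x) + \la \lambda, g(x) \ra, \qquad x(\lambda) = \arg\min_{x \in Q} \Lag(x,\lambda), \qquad \vp(\lambda) = -\Lag(x(\lambda),\lambda).
$$
The dual problem $(D_1)$ is to maximize $-\vp$ over $\Lambda$. By definition,
\begin{equation}
-\vp(\lambda) \le \Lag(x,\lambda), \qquad x \in Q, \ \lambda \in H.
\label{eq:minor}
\end{equation}

\subsection{Main Assumptions}
\label{S:assum}
We work in the setting of \cite{DGOT}.
\begin{enumerate}
\item The function $f$ is closed and $\gamma$-strongly convex on $Q$, with $\gamma>0$. (The definition through subgradients in \cite{DGOT} implies both properties.)
\item The point $x(\lambda)$ is computed exactly.
\item Problem $(D_1)$ has a solution $\lambda^* = (\lambda^{*(1)},\lambda^{*(2)})$ with $\|\lambda^{*(1)}\| \le R_1$ and $\|\lambda^{*(2)}\| \le R_2$, where $R_1,R_2>0$. We put $R = \sqrt{R_1^2+R_2^2}$, so that $\|\lambda^*\| \le R$.
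\end{enumerate}
The method is defined by means of a standard fact, see \cite{NesSm} and \cite[Chapter 5]{Beck}: under the first assumption, $x(\lambda)$ exists and is unique, and $\vp$ has the Lipschitz-continuous gradient $\nabla \vp(\lambda) = -g(x(\lambda))$. We let $L>0$ be any Lipschitz constant of this gradient; the least one does not exceed $(\|A_1\|_{E \to H_1}^2+\|A_2\|_{E \to H_2}^2)/\gamma$. As usual,
\begin{equation}
\vp(\eta) \le \vp(\lambda) + \la \nabla \vp(\lambda), \eta - \lambda \ra + \frac{L}{2}\|\eta-\lambda\|^2, \qquad \lambda,\eta \in H.
\label{eq:descent}
\end{equation}
Strong duality is also classical. We include its proof for completeness.

\begin{Lm}
\label{Lm:duality}
If the cone $K$ is closed and convex, then $Opt[P_1] = Opt[D_1]$.
\end{Lm}
\begin{proof}
Every feasible $x$ satisfies $f(x) \ge \Lag(x,\lambda^*) \ge Opt[D_1]$. For $x^* = x(\lambda^*)$, condition \eqref{eq:opt} with $h=\vp$ gives $g(x^*) \preceq 0$ and $\la \lambda^*, g(x^*) \ra = 0$. As $K^{**}=K$, the first relation says that $x^*$ is feasible. The second says that $f(x^*) = Opt[D_1]$.
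\end{proof}

\section{Primal-Dual Adaptive Similar Triangles Method}
\label{S:alg}
Algorithm \ref{Alg} restates \cite[Algorithm 2]{DGOT}. The stopping criterion does not affect the iterates, so we regard them as defined for all $k$. Note that $C_k = \alpha_1+\dots+\alpha_k$, whence $\eta_k \in \Lambda$ and $\hat{x}_k \in Q$ by convexity.

\begin{algorithm}[ht]
\caption{PDASTM \cite{DGOT}}
\label{Alg}
{\small
\begin{algorithmic}[1]
\REQUIRE $L_0>0$ and tolerances $\tilde{\e}_f,\tilde{\e}_{eq},\tilde{\e}_{in}>0$.
\STATE Put $k=0$, $C_0=0$, $\eta_0=\zeta_0=0$.
\REPEAT
\STATE For $M_k = L_k, 2L_k, 4L_k, \dots$, define $\alpha_{k+1}>0$ and the next iterates by
\begin{align}
C_{k+1} &= C_k + \alpha_{k+1} = M_k\alpha_{k+1}^2, \label{eq:alpha}\\
\lambda_{k+1} &= (\alpha_{k+1}\zeta_k + C_k\eta_k)/C_{k+1}, \label{eq:lambda}\\
\zeta_{k+1} &= \arg\min_{\lambda \in \Lambda} \left\{ \tfrac12\|\lambda-\zeta_k\|^2 + \alpha_{k+1}\la \nabla \vp(\lambda_{k+1}), \lambda \ra \right\}, \label{eq:zeta}\\
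\eta_{k+1} &= (\alpha_{k+1}\zeta_{k+1} + C_k\eta_k)/C_{k+1}, \label{eq:eta}
\end{align}
and accept the first $M_k$ for which
\begin{equation}
\vp(\eta_{k+1}) \le \vp(\lambda_{k+1}) + \la \nabla \vp(\lambda_{k+1}), \eta_{k+1}-\lambda_{k+1} \ra + \frac{M_k}{2}\|\eta_{k+1}-\lambda_{k+1}\|^2.
\label{eq:test}
\end{equation}
\STATE Put $L_{k+1}=M_k/2$, increase $k$ by one, and put $\hat{x}_k = \frac{1}{C_k}\sum_{i=1}^k \alpha_i x(\lambda_i)$.
\UNTIL{$|f(\hat{x}_k)+\vp(\eta_k)| \le \tilde{\e}_f$, \ $\|A_1\hat{x}_k-b_1\| \le \tilde{\e}_{eq}$, \ $\rho(A_2\hat{x}_k-b_2,-K) \le \tilde{\e}_{in}$.}
\ENSURE $\hat{x}_k$, $\eta_k$.
\end{algorithmic}
}
\end{algorithm}

Let $k_0$ be the least nonnegative integer with $2^{-k_0}L_0 \le 2L$. Thus $k_0=0$ whenever $L_0 \le 2L$.

\begin{Lm}
\label{Lm:growth}
Each line search is finite, and $C_k \ge (k-k_0)^2/(8L)$ for all $k \ge k_0$.
\end{Lm}
\begin{proof}
By \eqref{eq:descent}, only trial values below $L$ can be rejected. Hence the search ends, with $M_k \le \max\{L_k,2L\}$. Since $L_{k+1} = M_k/2$, it follows that $M_k \le \max\{2^{-k}L_0,2L\}$. So, for $k \ge k_0$,
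$$
\sqrt{C_{k+1}}-\sqrt{C_k} \ \ge\ \frac{\alpha_{k+1}}{2\sqrt{C_{k+1}}} \ \stackrel{\eqref{eq:alpha}}{=}\ \frac{1}{2\sqrt{M_k}} \ \ge\ \frac{1}{\sqrt{8L}},
$$
and it remains to sum.
\end{proof}

\section{Reconstructing a Primal Solution}
\label{S:main}

\subsection{Primal-Dual Analysis}
The next lemma shows that the vector $\zeta_k$ controls both the constraints and the duality gap.

\begin{Lm}
\label{Lm:main}
For all $k \ge 1$, the iterates of Algorithm \ref{Alg} satisfy
\begin{align}
C_k\, g(\hat{x}_k) &\preceq \zeta_k, \label{eq:feas}\\
C_k\left(f(\hat{x}_k)+\vp(\eta_k)\right) &\le -\tfrac12\|\zeta_k\|^2. \label{eq:gap}
\end{align}
\end{Lm}
\begin{proof}
Fix $i \ge 0$ and write $\alpha=\alpha_{i+1}$, $x=x(\lambda_{i+1})$, $\delta=\zeta_{i+1}-\zeta_i$. Condition \eqref{eq:opt} for the step \eqref{eq:zeta} reads
\begin{equation}
\alpha g(x) \preceq \delta, \qquad \alpha \la \zeta_{i+1}, g(x) \ra = \la \zeta_{i+1}, \delta \ra.
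\label{eq:step}
\end{equation}
Since $g$ is affine and $\zeta_0=0$, summing the first relation over $i=0,\dots,k-1$ gives \eqref{eq:feas}.

Now multiply the test \eqref{eq:test} of step $i$ by $C_{i+1}$. Its quadratic term becomes $\frac12\|\delta\|^2$, because $\eta_{i+1}-\lambda_{i+1} = \alpha\delta/C_{i+1}$ and $M_i\alpha^2 = C_{i+1}$. The linearization of $\vp$ at $\lambda_{i+1}$ is the affine function $-\Lag(x,\cdot)$, which has the same value and gradient as $\vp$ there. Therefore
\begin{align*}
C_{i+1}\vp(\eta_{i+1})
&\le -C_i\Lag(x,\eta_i) - \alpha\Lag(x,\zeta_{i+1}) + \tfrac12\|\delta\|^2 && \text{by \eqref{eq:test}, \eqref{eq:eta}} \\
&\le C_i\vp(\eta_i) - \alpha f(x) - \la \zeta_{i+1}, \delta \ra + \tfrac12\|\delta\|^2 && \text{by \eqref{eq:minor}, \eqref{eq:step}} \\
&= C_i\vp(\eta_i) - \alpha f(x) + \tfrac12\|\zeta_i\|^2 - \tfrac12\|\zeta_{i+1}\|^2 && \text{as } \zeta_i = \zeta_{i+1}-\delta.
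\end{align*}
Summing over $i=0,\dots,k-1$ and using the convexity of $f$ gives \eqref{eq:gap}.
\end{proof}

For $k_0=0$, items 1 and 2 below are the two assertions of \cite[Theorem 2]{DGOT}.

\begin{Th}
\label{Th:main}
Under the assumptions of Subsection \ref{S:assum}, for all $k>k_0$,
\begin{gather}
f(\hat{x}_k) \le -\vp(\eta_k) \le Opt[D_1] \le f(\hat{x}_k) + \frac{16LR^2}{(k-k_0)^2}, \label{eq:rate1}\\
\max\left\{\|A_1\hat{x}_k-b_1\|,\ \rho(A_2\hat{x}_k-b_2,-K)\right\} \le \frac{16LR}{(k-k_0)^2}. \label{eq:rate2}
\end{gather}
In particular, the following holds.
\begin{enumerate}
\item The stopping criterion of Algorithm \ref{Alg} is met at every $k \ge k_0+N_1$, where
$$
N_1 = \max\left\{ \left\lceil \sqrt{\frac{16LR^2}{\tilde{\e}_f}} \right\rceil, \left\lceil \sqrt{\frac{16LR^2}{R_1\tilde{\e}_{eq}}} \right\rceil, \left\lceil \sqrt{\frac{16LR^2}{R_2\tilde{\e}_{in}}} \right\rceil \right\}.
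$$
\item Suppose that $Opt[P_1]=Opt[D_1]$, as is always the case for a closed convex cone $K$. Then $\hat{x}_k$ is an $(\e_f,\e_{eq},\e_{in})$-solution of $(P_1)$ for every $k \ge k_0+N_2$, where
$$
N_2 = \max\left\{ \left\lceil \sqrt{\frac{32LR^2}{\e_f}} \right\rceil, \left\lceil \sqrt{\frac{16LR^2}{R_1\e_{eq}}} \right\rceil, \left\lceil \sqrt{\frac{16LR^2}{R_2\e_{in}}} \right\rceil \right\}.
$$
\end{enumerate}
\end{Th}

\begin{proof}
Since $\eta_k,\lambda^* \in \Lambda$, $Opt[D_1] = -\vp(\lambda^*)$ and $\|\lambda^*\| \le R$, we have
\begin{equation}
f(\hat{x}_k) + \frac{\|\zeta_k\|^2}{2C_k}
\ \stackrel{\eqref{eq:gap}}{\le}\ -\vp(\eta_k)
\ \le\ Opt[D_1]
\ \stackrel{\eqref{eq:minor}}{\le}\ \Lag(\hat{x}_k,\lambda^*)
\ \stackrel{\eqref{eq:feas}}{\le}\ f(\hat{x}_k) + \frac{R\|\zeta_k\|}{C_k}.
\label{eq:chain}
\end{equation}
The two ends of this chain show that $\|\zeta_k\| \le 2R$. With this bound and Lemma \ref{Lm:growth}, the chain itself gives \eqref{eq:rate1}. Each of the two quantities on the left of \eqref{eq:rate2} equals $\la \lambda, g(\hat{x}_k) \ra$ for some $\lambda \in \Lambda$ with $\|\lambda\| \le 1$. By \eqref{eq:feas}, it is at most $2R/C_k$, which gives \eqref{eq:rate2}. Items 1 and 2 follow by substitution, because $R \le R^2/R_1$ and $R \le R^2/R_2$.
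\end{proof}

The estimates \eqref{eq:rate1}, \eqref{eq:rate2} are a little stronger than required: $32$ may be replaced by $16$, and $R^2/R_1$, $R^2/R_2$ by $R$.

Item 2 also applies to the point actually returned, if the tolerances are chosen as in \cite{DGOT}, namely $\tilde{\e}_f=\e_f$, $\tilde{\e}_{eq}=\min\{\e_{eq},\frac{\e_f}{2R_1}\}$ and $\tilde{\e}_{in}=\min\{\e_{in},\frac{\e_f}{2R_2}\}$. Indeed, then $N_1=N_2$, and at the moment of stopping \eqref{eq:chain} gives
$$
0 \le Opt[P_1]-f(\hat{x}_k) \le \la \lambda^*, g(\hat{x}_k) \ra \le R_1\tilde{\e}_{eq}+R_2\tilde{\e}_{in} \le \e_f.
$$

\subsection{Necessity of the Two Conditions}
The proof is complete. The following examples only explain why $k_0$ and strong duality appear in Theorem \ref{Th:main}, although they are absent from the statement in \cite{DGOT}.

\textbf{Initial guess.} The original proof uses $M_k \le 2L$ for all $k$, which requires $L_0 \le 2L$. No iteration bound independent of $L_0$ is possible. Take $Q=\R$, $f(x)=x^2/2$, the equality constraint $x=1$, and $A_2=0$, $b_2=0$, $K=\R_+$. Then $x(\lambda)=-\lambda^{(1)}$, and we may take $L=R_1=R_2=1$. Let $L_0 \to \infty$. Since $M_k \ge 2^{-k}L_0$, induction on $k$ in \eqref{eq:alpha}--\eqref{eq:eta} shows that $\alpha_k$, $\lambda_k$, $\zeta_k$, $\eta_k$ tend to zero for each fixed $k$. Hence $\hat{x}_k \to 0$, and the infeasibility tends to $1$.

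\textbf{Strong duality.} The original proof uses $Opt[P_1] \le \Lag(x,\lambda^*)$ for all $x \in Q$, which is strong duality. By \eqref{eq:rate1}, $f(\hat{x}_k) \to Opt[D_1]$, so item 2 can hold for all $\e_f>0$ only if $Opt[P_1]=Opt[D_1]$. For a general cone this equality may fail. Let $Q=\R^2$, $f(x)=\frac12\|x-(1,1)\|^2$, $A_1=0$, $b_1=0$, $A_2=I$, $b_2=0$, and let $K$ be the union of the two coordinate axes. Then $K^*=\{0\}$ and $Opt[D_1]=0$, whereas $Opt[P_1]=1/2$.

\section*{Conclusion}
The convergence of PDASTM rests on the quadratic growth of $C_k$ and on the two halves of the optimality condition for a projection onto a cone. The inequality half bounds the constraints by $\zeta_k$. The complementarity half, together with the line-search test, bounds the gap by $-\|\zeta_k\|^2/(2C_k)$. An optimal multiplier makes these two bounds compatible only if $\|\zeta_k\| \le 2R$, and all the rates follow.

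\end{document}
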